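# Random Projection with Slowly Decaying Steps Finds the Analytic Center of Strictly Complementary Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask which solution of a semidefinite program is found by alternating gradient steps with projections onto random constraints $v^TM(x)v\le 0$. Assume that the program is strictly feasible and strictly complementary, that its optimal set is bounded, and that the largest rank of $M$ on this set is $s\ge1$. For uniformly random $v$ and step sizes proportional to $t^{-a}$ with $0<a\le (s+2)/(s+4)$, we prove almost sure convergence to the analytic center of the optimal set. This is the limit of the central path, although the method uses no barrier. The threshold is sharp: for larger $a\le 1$ the iterates still converge, but their limit can be close to any optimal point. We also find the threshold for test vectors that concentrate slowly around a leading eigenvector. These can select the same center while the infeasibility decays with any exponent below $1/2$.**

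## I. Introduction

A semidefinite program (SDP) can have many optimal points, and the choice among them matters. It determines, for example, the rank of the matrix that is passed to a rounding scheme. For interior-point methods this choice is well understood. Under strict complementarity the central path converges to the analytic center of the optimal set [1]. Without strict complementarity it need not [2].

Random projection methods approach the feasible set from outside, correcting one sampled constraint at a time [3], [4]. Yuan and Lamperski [5] apply them to SDPs by writing $M(x)\preceq0$ as the family of scalar constraints $v^TM(x)v\le0$. They observe that naive sampling of $v$ is slow, and use randomly perturbed approximate eigenvectors instead. Like the theory of [4] on which it rests, their convergence theorem describes the limit only as a random optimal point.

This paper asks which optimal point that is. We consider strictly feasible, strictly complementary problems with a bounded optimal set. If the test vectors have a sufficiently regular density and the steps decay slowly enough, then the limit is not random: it is the analytic center, whatever the starting point and the density. We determine exactly how slowly power-law steps must decay. For uniform test vectors, any step size $t^{-a}$ with $0<a\le 3/5$ selects the center, while the step size $1/t$ used in [5] is on the other side of the threshold.

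We know of no earlier result that identifies this limit. Indeed, the regularity condition behind [4], and behind recent work such as [6], fails for uniform test vectors, so convergence itself needs a separate proof.

Two other lines of work are related. Penalty and barrier paths select centers that depend on the chosen penalty [7], [8], and a vanishing regularizer is known to select its minimizer under a non-summability condition [9]. In those works the selecting function is supplied by the user. Noise can also supply it: stochastic gradient descent drifts along a manifold of minimizers [10], [11]. The analysis in [11] treats a smooth loss over a finite rescaled horizon, as a constant step size tends to zero. We borrow its picture of fast normal motion driving slow tangential motion. Our problem is nonsmooth, its optimal set has a boundary, and our conclusion concerns the almost sure limit of a single run.

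Section II formulates the problem and explains the mechanism. Section III gives the algorithm, and Section IV proves the results. Examples appear in Section V and open questions in Section VI.

### A. Notation

Norms are Euclidean or spectral. The set of symmetric $k\times k$ matrices is $\mathbf S^k$. For a scalar $\lambda$, we write $\lambda^\pm=\max\{\pm\lambda,0\}$. Euclidean projection onto a set is denoted by $\Pi$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to such constants.

## II. Problem Formulation and Motivation

Consider the problem

$$\min_{x\in\mathbf R^n}\ c^Tx\qquad s.t.\quad M(x)=M_0+x_1M_1+\dots+x_nM_n\preceq0, \tag{1}$$

where $c\ne0$ and $M_i\in\mathbf S^k$. Linear equalities are assumed to have been eliminated, and linear inequalities to have been included as diagonal blocks. Let $\mathbf X$ be the feasible set, $\mathbf X^*$ the optimal set and $f^*$ the optimal value. Put $L(\xi)=\sum_i\xi_iM_i$. Three assumptions are in force throughout.

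**Strict Feasibility:** $M(x^\circ)\prec0$ for some $x^\circ$.

**Compactness:** $\mathbf X^*$ is nonempty and lies in the interior of a given compact convex set $\mathbf X_0$.

**Strict Complementarity:** There are $\bar x\in\mathbf X^*$ and $Z\succeq0$ such that $Tr(ZM_i)=-c_i$ for $i=1,\dots,n$, $ZM(\bar x)=0$, and $Z-M(\bar x)\succ0$.

Let $s$ be the rank of $M(\bar x)$, and let $r=k-s$. Then $r\ge1$ because $c\neq0$. We also assume $s\ge1$, since otherwise $\mathbf X^*$ is a single point. Choose an orthonormal basis in which

$$Z=\begin{bmatrix}Z_1&0\\0&0\end{bmatrix},\qquad M(x)=\begin{bmatrix}E(x)&B(x)\\B(x)^T&-S(x)\end{bmatrix},\qquad v=\begin{bmatrix}u\\w\end{bmatrix}, \tag{2}$$

with $Z_1\succ0$ of size $r$. Then $S(\bar x)\succ0$, and

$$c^Tx-f^*=-Tr(Z_1E(x)),\qquad \mathbf X^*=\{x\mid E(x)=0,\ B(x)=0,\ S(x)\succeq0\}. \tag{3}$$

Since $\mathbf X^*$ is bounded, $S$ is injective on it. Thus the *analytic center*

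$$x^{\rm ac}=\arg\max_{x\in\mathbf X^*}\det S(x) \tag{4}$$

is unique, and $S_{\rm ac}=S(x^{\rm ac})\succ0$.

The following heuristic shows why this point should appear. Suppose that $B=0$ and that $E$ is small. A test vector is violated when $w^TSw<u^TEu$. For fixed $u$, this confines $w$ to a small ellipsoid whose second moment matrix is a multiple of $S^{-1}$. In a direction tangent to $\mathbf X^*$, a projection moves $x$ by a multiple of $w^T(\partial S)w$. The mean of this quantity is a multiple of

$$Tr(S^{-1}\partial S)=\partial\log\det S.$$

So the projections climb the logarithmic barrier of the optimal set.

To estimate the speed, note that a uniform vector detects a violation of size $\delta$ with probability of order $\delta^{s/2}$. The projections therefore balance gradient steps of size $\alpha$ when $\delta^{1+s/2}\approx\alpha$. The tangential drift per step is then of order $\alpha\delta$, and the center should be reached if these drifts are not summable.

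## III. A Random Projection Algorithm

### A. Algorithm Overview

For a unit vector $v$, let $p^v=(v^TM_1v,\dots,v^TM_nv)^T$. This is the gradient of $x\mapsto v^TM(x)v$. Algorithm 1 uses the gradient step and the projection of [5].

**Algorithm 1** Random projection for (1)

1. Choose $z_1\in\mathbf X_0$.
2. **for** $t=1,2,\dots$ **do**
3. &emsp;Draw a unit vector $v_t$ and set $h_t=v_t^TM(z_t)v_t$.
4. &emsp;Set $\mu_t=h_t/\|p^{v_t}\|^2$ if $h_t>0$, and $\mu_t=0$ otherwise.
5. &emsp;Set $x_t=z_t-\mu_tp^{v_t}$.
6. &emsp;Set $z_{t+1}=\Pi_{\mathbf X_0}[x_t-\alpha_tc]$.
7. **end for**

**Step-size Parameters:** The step size $\alpha_t$ and the spread $\epsilon_t$ of the test vectors are

$$\alpha_t=\alpha_1t^{-a},\qquad \epsilon_t=t^{-b},\qquad \alpha_1>0,\quad 0<a\le1,\quad 0\le b<a/2. \tag{5}$$

### B. Test Vectors

Let $\mathcal F_t$ be the sigma-field generated by everything that precedes the draw of $v_t$.

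*Assumption 1:* Given $\mathcal F_t$, the vector $v_t$ has a density $\phi_t$ with respect to the uniform probability measure on the sphere. There is a constant $\Lambda$ such that

$$\phi_t(v)\le e^{\Lambda\|v-v'\|/\epsilon_t}\phi_t(v')\quad\text{for all unit }v,v', \tag{6a}$$

$$\phi_t(\hat v)\ge\Lambda^{-1}\epsilon_t^{1-k}\quad\text{for some unit leading eigenvector }\hat v\text{ of }M(z_t). \tag{6b}$$

Here "leading" refers to the algebraically largest eigenvalue.

**Uniform Sampling:** Uniform vectors satisfy Assumption 1 with $b=0$. More generally, when $b=0$, condition (6b) follows from (6a) after enlarging $\Lambda$. No information about eigenvectors is then needed.

**Randomized Eigenvectors:** Let $\tilde v$ be an $\mathcal F_t$-measurable unit vector. Draw independent standard Gaussians $\zeta_0\in\mathbf R$ and $\zeta\in\mathbf R^k$, and set

$$v_t=\frac{\zeta_0\tilde v+\epsilon_t\zeta}{\|\zeta_0\tilde v+\epsilon_t\zeta\|}. \tag{7}$$

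With $\Sigma=\tilde v\tilde v^T+\epsilon_t^2I$, polar coordinates give $\phi_t(v)=(\det\Sigma)^{-1/2}\|\Sigma^{-1/2}v\|^{-k}$. On the sphere, $\|\Sigma^{-1/2}v\|$ is at least $1/\sqrt2$ and is $\epsilon_t^{-1}$-Lipschitz, so (6a) holds. Also $\phi_t(\tilde v)\ge\epsilon_t^{1-k}$. Hence (6b) holds whenever $\tilde v$ is within $C\epsilon_t$ of a leading eigenvector, which is automatic if $b=0$. One may also choose $\tilde v$ at random among several candidates, provided that an accurate one has probability bounded below.

Rule (7) differs from the perturbation in [5], which is applied only occasionally and is not Gaussian. Our results do not cover that rule.

## IV. Convergence

This section assumes the three conditions of Section II, together with (5) and Assumption 1. The natural scale of the error is

$$\delta_t=(\alpha_t\epsilon_t^s)^{2/(s+2)},\qquad\text{so that}\qquad \frac{\alpha_t}{\delta_t}=\Big(\frac{\delta_t}{\epsilon_t^2}\Big)^{s/2}=\Big(\frac{\alpha_t}{\epsilon_t^2}\Big)^{s/(s+2)}\to0. \tag{8}$$

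Write $\mathbb E_t$ for expectation given $\mathcal F_t$. Split $v_t=(u_t,w_t)$ as in (2), and define

$$g_t=c^Tz_t-f^*,\qquad \ell_t=\lambda_{\max}(M(z_t))^+,\qquad \nu_t=\|E(z_t)\|,\qquad d_t=dist(z_t,\mathbf X^*),$$

$$m_t=\mathbb E_t[\mu_t],\qquad U_t=\mathbb E_t[\mu_t\|w_t\|^2].$$

We drop the index $t$ when discussing one iteration. The matrices $E$, $B$ and $S$ are then evaluated at $z=z_t$. Note that $|g|\lesssim\nu$ and $\nu+\ell+\|B\|\lesssim d$.

### A. One Iteration

In this subsection, probabilities are conditional on $\mathcal F_t$. Constants depend only on the problem, $\mathbf X_0$ and $\Lambda$, unless stated otherwise.

Moving $x^\circ$ toward $\bar x$, we may assume that $x^\circ\in\mathbf X_0$. If $h>0$, then $(p^v)^T(z-x^\circ)\ge-v^TM(x^\circ)v\gtrsim1$, so $\|p^v\|\asymp1$. Thus $\mu\asymp h^+\le\ell$.

Since $x_t$ is the projection of $z_t$ onto a half-space containing $\mathbf X$,

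$$\|x_t-x'\|^2\le\|z_t-x'\|^2-\mu h\qquad\text{for all }x'\in\mathbf X. \tag{9}$$

We have $2\alpha\mu c^Tp^v\le\frac12\mu h+2\alpha^2\|c\|^2$. Expanding the gradient step therefore gives

$$\|z_{t+1}-x^*\|^2\le\|z_t-x^*\|^2-2\alpha g-\tfrac12\mu h+3\alpha^2\|c\|^2\qquad\text{for all }x^*\in\mathbf X^*. \tag{10}$$

We will use the following coordinates twice. Split the coordinates of $v$ into two nonempty groups. Outside a null set, we can write

$$v=\frac{(\theta,y)}{\sqrt{1+\|y\|^2}},\qquad\|\theta\|=1. \tag{11}$$

The uniform measure is proportional to $(1+\|y\|^2)^{-k/2}\,d\theta\,dy$, and $v$ is a 1-Lipschitz function of $y$.

The first lemma measures the set of violated test vectors.

*Lemma 1:* Suppose that $\ell>0$. Let $\ell=\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $M(z)$, and put

$$\rho_j=\min\Big\{\epsilon^2,\frac{\ell}{\ell+\lambda_j^-}\Big\},\qquad \pi=\prod_{j=2}^k\frac{\sqrt{\rho_j}}{\epsilon}.$$

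Then

$$P(h>0)\asymp P(h\ge\ell/2)\asymp\pi,\qquad m\asymp\ell\pi,\qquad U\gtrsim\rho_{r+1}m. \tag{12}$$

Moreover, whenever $0\le\ell\le\epsilon^2$,

$$U\gtrsim\ell m,\qquad U\gtrsim\delta m\,(m/\alpha)^{2/(s+2)}. \tag{13}$$

*Proof:* Work in an orthonormal eigenbasis whose first vector is the $\hat v$ of (6b). Let $J=\{j\ge2\mid\rho_j<\epsilon^2/(2k)\}$. If $h>0$ and $j\in J$, then $0<\ell(1-v_j^2)-\lambda_j^-v_j^2$, so $v_j^2\le\rho_j$.

If $J$ is empty, then $\pi\asymp1$. Otherwise, use (11) with $y$ indexed by $J$. On the event $h>0$ we have $\|y\|\le1$ and $y_j^2\le2\rho_j\le\epsilon^2$. For each $\theta$, (6a) shows that the density of $y$ varies by a bounded factor over the cube $|y_j|\le\epsilon$. This cube has probability at most one. In both cases, therefore,

$$P(h>0)\lesssim\prod_{j\in J}\frac{\sqrt{\rho_j}}{\epsilon}\lesssim\pi.$$

For the lower bounds, let $Q$ be the set of unit vectors with $v_1>0$ and $v_j^2\le\rho_j/(2k)$ for all $j\ge2$. On $Q$,

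$$h\ge\ell-\sum_{j\ge2}(\ell+\lambda_j^-)v_j^2\ge\ell/2,\qquad\|v-\hat v\|\le\epsilon,\qquad\phi(v)\gtrsim\epsilon^{1-k}.$$

The set $Q$ is a graph over a box, with Jacobian between $1$ and $\sqrt2$. Its measure is thus of order $\pi\epsilon^{k-1}$. This proves the estimates of the probabilities and of $m$.

By symmetry, the integral of $vv^T$ over $Q$ is diagonal. It follows that

$$\mathbb E_t[\mu vv^T]\succeq\kappa\,\ell\pi\,\mathrm{diag}(1,\rho_2,\dots,\rho_k).$$

Now $U$ is the trace of the left side on an $s$-dimensional subspace. That subspace contains a unit vector in the span of the first $r+1$ eigenvectors. Since the $\rho_j$ are nonincreasing, $U\gtrsim\rho_{r+1}m$.

If $0<\ell\le\epsilon^2$, then $\rho_{r+1}\gtrsim\ell$. Hence

$$m\lesssim\ell(\rho_{r+1}/\epsilon^2)^{s/2}\lesssim\epsilon^{-s}\rho_{r+1}^{(s+2)/2}.$$

These two bounds on $\rho_{r+1}$ give (13). If $\ell=0$, then $m=U=0$. ∎

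*Remark:* For uniform sampling and $z$ near $x^{\rm ac}$, Lemma 1 gives $\mathbb E_t[(h^+)^2]\lesssim\ell^{2+s/2}$, whereas $dist(z,\mathbf X)\gtrsim\ell$. So the condition $dist^2(z,\mathbf X)\lesssim\mathbb E_t[(h^+)^2]$ required in [4] fails.

The next lemma replaces that condition. Its first claim is the familiar error bound under strict complementarity, as in [12].

*Lemma 2:* We have $d^2\lesssim\nu+\ell$. Also, there are constants $\eta_0,\kappa_0\in(0,1)$ such that $\alpha\le\eta_0\epsilon^2$ implies

$$2\alpha g+\tfrac14\mathbb E_t\big[\min\{\mu h,\delta\}\big]\ge\kappa_0\alpha(\nu+\ell)-C\alpha\delta. \tag{14}$$

*Proof:* Put $\tau=\sqrt{\nu+\ell}$. Since $\ell I-M(z)\succeq0$, we have $\|B\|^2\le\|\ell I-E\|\,\|\ell I+S\|\lesssim\tau^2$. So the affine set $\{E=0,B=0\}$ contains a point $x'$ with $\|x'-z\|\lesssim\tau$ and $S(x')\succeq-C\tau I$. For a large enough $C'$, the point $(x'+C'\tau x^{\rm ac})/(1+C'\tau)$ lies in $\mathbf X^*$. Thus $d\lesssim\tau$.

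Since $E\preceq\ell I$, (3) gives

$$g=Tr(Z_1(\ell I-E))-\ell\,TrZ_1\ge\lambda_{\min}(Z_1)(\nu-\ell)-\ell\,TrZ_1.$$

Hence there is a constant $K$ such that $g\gtrsim\nu+\ell$ whenever $\nu\ge K\ell$. This proves (14) in that case.

Suppose that $\nu<K\ell$, so that $|g|+\nu\lesssim\ell$. Let $K'\ge1$ be a constant to be chosen. If $\ell\le K'\delta$, then (14) holds with a large enough $C$, so assume that $\ell>K'\delta$.

Interlacing gives $\lambda_r\ge-K\ell$. Thus $\rho_j\gtrsim\epsilon^2$ for $j\le r$, while $\rho_j\gtrsim\min\{\epsilon^2,\ell\}$ for all $j$. By (8),

$$\pi\gtrsim\min\{1,\ell/\epsilon^2\}^{s/2}\ge\min\{1,(K')^{s/2}\alpha/\delta\}.$$

On the event $h\ge\ell/2$ we have $\min\{\mu h,\delta\}\gtrsim\ell\delta$, because $\delta\le\ell\lesssim1$. Lemma 1 now yields

$$\mathbb E_t\big[\min\{\mu h,\delta\}\big]\gtrsim\alpha\ell\min\{\delta/\alpha,(K')^{s/2}\}.$$

The implied constant does not depend on $K'$. Taking $K'$ large and $\eta_0$ small proves (14). ∎

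When $\alpha\le\eta_0\epsilon^2$ we also have $\alpha\le\delta$. So (10) and (14) imply that, for every $\mathcal F_t$-measurable $x^*\in\mathbf X^*$,

$$\mathbb E_t\|z_{t+1}-x^*\|^2\le\|z_t-x^*\|^2-\kappa_0\alpha(\nu+\ell)+C\alpha\delta. \tag{15}$$

The third lemma gives the drift toward the center. It must remain valid at the relative boundary of $\mathbf X^*$, where $S$ is singular and the heuristic of Section II breaks down. Define

$$\Gamma=\mathbb E_t\big[\mu\,(2u^TBw-w^TSw+w^TS_{\rm ac}w)\big]. \tag{16}$$

*Lemma 3:* For every $\tau>0$ there are $\eta,\kappa_1\in(0,1)$ such that $\Gamma\ge\kappa_1U$ whenever

$$d\le\eta,\qquad\ell\le\eta\epsilon^2,\qquad\|z-x^{\rm ac}\|\ge\tau.$$

*Proof:* We may assume that $\ell>0$. We choose a small constant $\sigma>0$ first, and $\eta$ afterward.

*Case 1: $\lambda_{\min}(S)\le\sigma$.* When $\mu>0$,

$$2u^TBw-w^TSw=h-u^TEu\ge-\ell.$$

Therefore $\Gamma\ge\lambda_{\min}(S_{\rm ac})U-\ell m$.

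The matrix $\mathrm{diag}(0,-S)$ has at least $r+1$ eigenvalues that are at least $-\sigma$, and it differs from $M(z)$ by at most $Cd$. For small $\eta$ we thus have $\lambda_{r+1}\ge-2\sigma$ and $\ell\le\sigma\epsilon^2$. Hence $\rho_{r+1}\ge\ell/(3\sigma)$, and (12) gives $\ell m\le C\sigma U$ with $C$ independent of $\sigma$. Fixing $\sigma$ so that $C\sigma\le\lambda_{\min}(S_{\rm ac})/2$ settles this case.

*Case 2: $S\succeq\sigma I$.* Let $x\in\mathbf X^*$ with $S(x)\succ0$ and $x\ne x^{\rm ac}$. The arithmetic-geometric mean inequality and (4) give

$$Tr(S_{\rm ac}S(x)^{-1})\ge s\Big(\frac{\det S_{\rm ac}}{\det S(x)}\Big)^{1/s}>s.$$

By compactness, there is a $\kappa_\tau>0$ such that $Tr(S_{\rm ac}S^{-1})-s\ge\kappa_\tau$ at every point covered by this case, for all small enough $\eta$.

Use (11) with the splitting $(u,w)$. Put $y_0=S^{-1}B^T\theta$ and $\omega=y-y_0$. For small $\eta$ we have $\|y_0\|\le1$. Completing the square gives

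$$H:=(1+\|y\|^2)h=H_0(\theta)-\omega^TS\omega.$$

Evaluating at $y=y_0$ shows that $H_0(\theta)\le2\ell$. Up to a common positive factor,

$$\Gamma=\iint\chi H^+\Psi\,dy\,d\theta,\qquad U=\iint\chi H^+\|y\|^2\,dy\,d\theta,$$

where the integrals are over $\{H>0\}$ and

$$\chi=\frac{\phi(v)}{\|p^v\|^2(1+\|y\|^2)^{2+k/2}},\qquad\Psi=y_0^TSy_0-\omega^TS\omega+y^TS_{\rm ac}y.$$

Fix $\theta$ with $H_0(\theta)>0$. On the ellipsoid $\{H>0\}$ we have $\|\omega\|\le\epsilon\sqrt{2\eta/\sigma}$ and $\|p^v\|\asymp1$. By (6a), it follows that

$$\chi(\theta,y)=\chi(\theta,y_0)\,(1+O(\sqrt\eta))$$

there, uniformly in $\theta$ and $\epsilon$.

Let $\langle\cdot\rangle$ denote the average over $y$ with weight $H^+$. This weight is rotationally symmetric in $S^{1/2}\omega$. Hence $\langle\omega\rangle=0$ and $\langle\omega\omega^T\rangle=\gamma S^{-1}$ for some $\gamma>0$. Therefore

$$\langle\Psi\rangle=y_0^T(S+S_{\rm ac})y_0+\gamma\big(Tr(S_{\rm ac}S^{-1})-s\big),$$

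$$\langle\|y\|^2\rangle=\|y_0\|^2+\langle\|\omega\|^2\rangle=\|y_0\|^2+\gamma\,TrS^{-1}.$$

Since $TrS^{-1}\le s/\sigma$, we get $\langle\Psi\rangle\ge\kappa_\tau'\langle\|y\|^2\rangle$ for some $\kappa_\tau'>0$ independent of $\eta$. Also $\langle|\Psi|\rangle\lesssim\langle\|y\|^2\rangle$. For small $\eta$, it follows that $\langle\chi\Psi\rangle\ge\frac12\kappa'_\tau\langle\chi\|y\|^2\rangle$. Multiplying by $\int H^+dy$ and integrating over $\theta$ completes the proof. ∎

### B. Approaching the Optimal Set

From here on, constants may also depend on the parameters in (5). The condition $\alpha_t\le\eta_0\epsilon_t^2$ holds for all large $t$.

*Proposition 1:* Almost surely, $\ell_t=o(\epsilon_t^2)$. If $a<1$, then $\mathbb E[d_t^2]=O(\delta_t)$, and almost surely $d_t^2\le3\delta_t\log t$ for all large $t$.

*Proof:* Let $q_t=dist(z_t,\mathbf X\cap\mathbf X_0)$. Lipschitz continuity gives $\ell_t\lesssim q_t$, and moving $z_t$ toward $x^\circ$ gives $q_t\lesssim\ell_t$. On the event $A_t=\{h_t\ge\ell_t/2\}$ we have $\mu_th_t\gtrsim q_t^2$. By (9),

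$$q_{t+1}\le(1-\kappa1_{A_t})q_t+\alpha_t\|c\|.$$

Fix $\eta\in(0,1)$ and put $R_t=(q_t-\eta\epsilon_t^2)^+$. Since $\epsilon_t^2-\epsilon_{t+1}^2=O(\alpha_t)$,

$$R_{t+1}\le(1-\kappa1_{A_t})R_t+C\alpha_t.$$

When $R_t>0$, every $\rho_j$ is at least a constant times $\eta\epsilon_t^2$. Lemma 1 then bounds $P(A_t\mid\mathcal F_t)$ below by a positive constant depending on $\eta$. For each integer $j\ge1$, Minkowski's inequality gives

$$\|R_{t+1}\|_{L^j}\le(1-\kappa_{j,\eta})\|R_t\|_{L^j}+C\alpha_t,$$

so $\|R_t\|_{L^j}=O(\alpha_t)$. Thus $P(R_t>\eta\epsilon_t^2)=O(t^{-j(a-2b)})$, which is summable for large $j$. Since $\eta$ is arbitrary, the Borel–Cantelli lemma proves the first claim.

Now let $a<1$, and put $G=\min\{\mu_th_t,\delta_t\}$. Since $0\le G\le\delta_t$,

$$\mathbb E_t\big[e^{-G/(2\delta_t)}\big]\le e^{-\mathbb E_t[G]/(4\delta_t)}.$$

Apply (10) at the optimal point nearest to $z_t$, and use both parts of Lemma 2. For large $t$, this gives

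$$\mathbb E_t\exp(d_{t+1}^2/\delta_t)\le\exp\big((1-2\kappa\alpha_t)d_t^2/\delta_t+C\alpha_t\big).$$

Here $\delta_{t-1}/\delta_t=1+o(\alpha_t)$. By Jensen's inequality, $\Phi_t=\log\mathbb E\exp(d_t^2/\delta_{t-1})$ eventually satisfies

$$\Phi_{t+1}\le(1-\kappa\alpha_t)\Phi_t+C\alpha_t.$$

Hence $\Phi_t$ is bounded. This gives $\mathbb E[d_t^2]=O(\delta_t)$ and $P(d_t^2>2\delta_{t-1}\log t)=O(t^{-2})$. Another application of Borel–Cantelli finishes the proof. ∎

### C. Identifying the Limit

The series $\sum_t\alpha_t\delta_t$ diverges exactly when

$$a(s+4)+2bs\le s+2. \tag{17}$$

We now show that this condition decides whether the center is selected.

*Theorem 1:* Let (1) satisfy strict feasibility, compactness and strict complementarity, with $c\neq0$ and $s\ge1$. Run Algorithm 1 with the parameters (5) and with test vectors that satisfy Assumption 1.

(a) If (17) holds, then $x_t\to x^{\rm ac}$ almost surely, for every $z_1\in\mathbf X_0$ and every $\alpha_1>0$.

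(b) If (17) fails, then $x_t$ converges almost surely to a point $x_\infty\in\mathbf X^*$. If in addition $z_1\in\mathbf X^*$ and $\alpha_1\le\eta_0$, then

$$\mathbb E\|x_\infty-z_1\|^2\le C\alpha_1^{(s+4)/(s+2)},$$

where $C$ is independent of $z_1$ and $\alpha_1$. In particular, the conclusion of (a) fails unless $\mathbf X^*$ is a single point.

*Proof:* Since $\|x_t-z_t\|\lesssim\ell_t\to0$, it suffices to study $z_t$.

*Part (b).* We use the Robbins–Siegmund theorem [13]: if nonnegative adapted processes satisfy $\mathbb E_tV_{t+1}\le V_t-W_t+e_t$ with deterministic $e_t\ge0$ and $\sum_te_t<\infty$, then almost surely $V_t$ converges and $\sum_tW_t<\infty$.

Apply it to (15) for a countable dense set of points $x^*\in\mathbf X^*$. Almost surely, $\|z_t-x^*\|$ converges for every $x^*\in\mathbf X^*$, and $\sum_t\alpha_td_t^2<\infty$. Since $\sum_t\alpha_t=\infty$, a subsequence of $z_t$ converges to an optimal point. Hence so does the whole sequence.

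If $\alpha_1\le\eta_0$, then (15) holds for every $t$, with constants independent of $\alpha_1$. Summing it with $x^*=z_1$ gives $\mathbb E\|x_\infty-z_1\|^2\le C\sum_t\alpha_t\delta_t$, which is the stated bound.

*Part (a).* Condition (17) implies $a<1$. Fix $\tau>0$, take $\eta$ and $\kappa_1$ from Lemma 3, and let constants depend on $\tau$. Define the $\mathcal F_t$-measurable event

$$\mathcal G_t=\{d_t^2\le3\delta_t\log t,\quad\ell_t\le\eta\epsilon_t^2,\quad\|z_t-x^{\rm ac}\|\ge\tau\}.$$

Steps 1 and 2 take place on $\mathcal G_t$, for $t$ beyond a deterministic time. There, (13), (14) and Lemma 3 all apply. The projection onto $\mathbf X_0$ is inactive, because $x_t-\alpha_tc$ is close to $\mathbf X^*$. All $o(1)$ terms in these two steps are deterministic.

*Step 1: Tangential motion.* Let $\mathcal T$ be the subspace of all $\xi$ for which the upper-left $r\times r$ block of $L(\xi)$ vanishes. Put

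$$\xi_t=\Pi_{\mathcal T}(z_t-x^{\rm ac}),\qquad D_t=\|\xi_t\|^2.$$

By (3), $\Pi_{\mathcal T}c=0$. The upper-left block of $L$ is injective on $\mathcal T^\perp$, so $\|z_t-x^{\rm ac}-\xi_t\|\lesssim\nu$. Since $(p^v)^T\xi=v^TL(\xi)v$, we have $\|\Pi_{\mathcal T}p^v\|\lesssim\|w\|$ and

$$(p^v)^T\xi_t=2u^TBw-w^TSw+w^TS_{\rm ac}w+O(\nu\|w\|).$$

The increment of $D_t$ is

$$N_t=D_{t+1}-D_t=-2\mu(p^v)^T\xi_t+\mu^2\|\Pi_{\mathcal T}p^v\|^2,\qquad |N_t|\lesssim\mu\|w\|.$$

By Lemma 3 and the Cauchy–Schwarz inequality,

$$\mathbb E_tN_t\le-2\kappa_1U+C\nu\sqrt{mU}+C\ell U\le-\tfrac32\kappa_1U+C_1m\nu^2.$$

Suppose that $C_1m\nu^2>\kappa_1U/2$. Then (13) gives $\delta(m/\alpha)^{2/(s+2)}\lesssim\nu^2\lesssim\delta\log t$. Hence $m\lesssim\alpha(\log t)^{(s+2)/2}$, and so $m\nu^2\le o(1)\alpha\nu$. In either case,

$$\mathbb E_tN_t\le-\kappa_1U+o(1)\alpha\nu. \tag{18}$$

*Step 2: A Lyapunov function.* We add two small terms to $D_t$. The first absorbs the error in (18). Since $\mathbb E_t[\mu h]\le\ell m\lesssim U$, (10) and (14) give the pathwise bound

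$$d_{t+1}^2-d_t^2\le-\kappa_0\alpha\nu+C(\alpha\delta+U). \tag{19}$$

The second expresses that projections must keep occurring, because the objective is bounded below. We have $g_{t+1}-g_t=-\alpha\|c\|^2-\mu c^Tp^v$ and $\delta_t-\delta_{t+1}=o(\alpha\delta)$. Therefore

$$\delta_{t+1}g_{t+1}-\delta_tg_t\le-\tfrac34\|c\|^2\alpha\delta+C_2\delta\mu. \tag{20}$$

Either $C_2m\le\frac14\|c\|^2\alpha$, or else (13) gives $\delta m\lesssim U$. Thus

$$C_2\delta m\le\tfrac14\|c\|^2\alpha\delta+CU. \tag{21}$$

Define

$$V_t=D_t+\beta_1d_t^2+\beta_2\delta_tg_t.$$

Let $Y_t$ be the sum of $N_t$, $\beta_1$ times the right side of (19), and $\beta_2$ times the right side of (20). Then $V_{t+1}-V_t\le Y_t$. Choose $\beta_2>0$ small, then $\beta_1>0$ small compared with $\beta_2$, and then $t$ large. By (18) and (21), there is a $\kappa_2>0$ such that

$$\mathbb E_tY_t\le-2\kappa_2(U+\alpha\delta). \tag{22}$$

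The only part of $Y_t$ that is not $\mathcal F_t$-measurable is $N_t'=N_t+\beta_2C_2\delta\mu$. It satisfies $|N_t'|\lesssim\mu(\|w\|+\delta)$. Using (21), we obtain

$$|N_t'|\lesssim\ell\lesssim\sqrt{\delta\log t},\qquad\mathbb E_t[(N_t')^2]\lesssim\ell\,(U+\alpha\delta).$$

Let $0<\vartheta\le\delta_t^{-1/4}$, so that $\vartheta\ell=o(1)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$, combined with (22), gives

$$\mathbb E_t\exp\big(\vartheta(Y_t+\kappa_2\alpha_t\delta_t)\big)\le1. \tag{23}$$

*Step 3: Excursions.* Set $Y_t=0$ off $\mathcal G_t$. For large $t_0$, take $\vartheta=\delta_{t_0}^{-1/4}$. By (23) and the maximal inequality for nonnegative supermartingales,

$$P\Big(\sup_{T\ge t_0}\sum_{t=t_0}^T1_{\mathcal G_t}(Y_t+\kappa_2\alpha_t\delta_t)>\tau^2\Big)\le\exp(-\tau^2\delta_{t_0}^{-1/4}).$$

These probabilities are summable in $t_0$. By Proposition 1, the first two conditions in $\mathcal G_t$ eventually hold. So, almost surely, the following is true for all large $t_0$ and all $T\ge t_0$. If $\|z_t-x^{\rm ac}\|\ge\tau$ throughout $t_0\le t\le T$, then

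$$V_{T+1}\le V_{t_0}+\tau^2-\kappa_2\sum_{t=t_0}^T\alpha_t\delta_t. \tag{24}$$

The sequence $V_t$ is bounded and the series diverges. Thus $z_t$ enters the open ball of radius $\tau$ about $x^{\rm ac}$ infinitely often.

Furthermore, $\|z_{t+1}-z_t\|\to0$, and $V_t-\|z_t-x^{\rm ac}\|^2\to0$ because $d_t\to0$. Each late excursion from the ball therefore begins with $V_{t_0}\le\tau^2+o(1)$. By (24),

$$\limsup_{t\to\infty}\|z_t-x^{\rm ac}\|^2\le2\tau^2.$$

Letting $\tau\to0$ along a sequence completes the proof. ∎

The last result shows that $\delta_t$ is the true scale of the error.

*Theorem 2:* Under the hypotheses of Theorem 1, suppose that (17) holds. Then

$$\frac1T\sum_{t=T}^{2T}\mathbb E\big[|g_t|+\ell_t\big]=O(\delta_T),\qquad\limsup_{t\to\infty}\frac{\ell_t}{\delta_t}>0\quad\text{almost surely}.$$

*Proof:* Apply (15) at the optimal point nearest to $z_t$, and sum from $T$ to $2T$. By Proposition 1,

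$$\alpha_T\sum_{t=T}^{2T}\mathbb E[\nu_t+\ell_t]\lesssim\delta_T+T\alpha_T\delta_T.$$

Since $T\alpha_T\to\infty$ and $|g_t|\lesssim\nu_t$, the first claim follows.

By Theorem 1, the last $s$ eigenvalues of $M(z_t)$ are eventually bounded away from zero. Lemma 1 then gives

$$m_t\lesssim\ell_t(\ell_t/\epsilon_t^2)^{s/2}=\alpha_t(\ell_t/\delta_t)^{1+s/2}.$$

On the event $\ell_t/\delta_t\to0$, it follows that $m_t=o(\alpha_t)$.

Let $C_3$ be an upper bound for $\mu_t$. The process $\exp\big(\sum_{t\le T}(\mu_t-2m_t)/C_3\big)$ is a nonnegative supermartingale, so it is almost surely bounded. On the same event, therefore, $\sum_{t\le T}\mu_t=o(\sum_{t\le T}\alpha_t)$. But eventually $g_{t+1}\le g_t-\alpha_t\|c\|^2+C\mu_t$, which would force $g_t\to-\infty$. So the event has probability zero. ∎

For uniform sampling, (17) reads $a\le(s+2)/(s+4)$, and the error scale is $t^{-2a/(s+2)}$. This quantifies the slowness noted in [5].

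Centering does not require such slow convergence. Take $a=1/2$ and any $b<1/4$, and use (7) with a leading eigenvector. Then (17) holds for every $s$. The iterates converge to $x^{\rm ac}$, the infeasibility $\ell_t$ is almost surely $o(t^{-2b})$, and the averaged objective error in Theorem 2 is $O(T^{-2b})$.

## V. Examples

These examples are consequences of Theorem 1, not simulations. In each, $\mathbf X_0$ is a large box and the test vectors are uniform unless stated otherwise.

**Example 1: The role of the noise.** Minimize $x_1$ subject to $\mathrm{diag}(-x_1,-x_2,x_2-1)\preceq0$. The optimal set is $\{0\}\times[0,1]$. Strict complementarity holds with $Z=\mathrm{diag}(1,0,0)$ and $s=2$. For $a\le2/3$, the iterates converge to $(0,1/2)$ from every starting point. Suppose instead that the test vectors are coordinate vectors, which are exact eigenvectors. Then a second coordinate that starts in $[0,1]$ never moves. So some condition on the spread of the test vectors is necessary.

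**Example 2: Centering a spectrahedron.** Let $A(y)\in\mathbf S^s$ be affine in $y$, and let the set $\{y\mid A(y)\preceq0\}$ be compact and strictly feasible. Add a scalar variable $x_0$, and minimize it subject to $\mathrm{diag}(-x_0,A(y))\preceq0$. This problem is strictly complementary with $Z=\mathrm{diag}(1,0,\dots,0)$. For $a\le(s+2)/(s+4)$, the iterates $y_t$ converge to the maximizer of $\det(-A(y))$ over the set. In particular, the method finds the maximum-determinant completion of any partial matrix with a specified diagonal and a positive definite completion. It never evaluates a determinant or an inverse.

**Example 3: Max-Cut.** For the complete graph on $k\ge4$ vertices, the Max-Cut relaxation minimizes $\mathbf 1^TX\mathbf 1$ over $X\succeq0$ with unit diagonal. Take the off-diagonal entries as variables, and set $M=-X$. The optimal set consists of the feasible matrices with $X\mathbf 1=0$. Strict complementarity holds with $Z=\mathbf 1\mathbf 1^T$ and $s=k-1$. The trace of $S$ is constant on the optimal set, so the center is

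$$X=\frac{kI-\mathbf 1\mathbf 1^T}{k-1},$$

the Gram matrix of a regular simplex. For even $k$, every bisection gives a rank-one optimal solution. Yet for $a\le(k+1)/(k+3)$, a run that starts at such a maximum cut leaves it and converges to the simplex.

## VI. Conclusions and Future Work

On strictly feasible, strictly complementary SDPs with bounded optimal sets, random projection can reach the same point as the central path. The logarithmic barrier arises from the shape of the set of violated test vectors. For power-law parameters and test vectors satisfying Assumption 1, the center is selected from every starting point exactly when $\sum_t\alpha_t\delta_t$ diverges, unless the optimum is unique.

Several questions remain open.

1. We do not know which point is selected without strict complementarity, or when $b\ge a/2$.
2. For $b>0$ we assume an eigenvector of accuracy $O(\epsilon_t)$. We have not shown that the single Oja step of [5] supplies one.
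3. Our constants depend on the dimension, and we give no rate for $\|x_t-x^{\rm ac}\|$. Explicit bounds would be needed to compare running times with interior-point methods.
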